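# Limits on certifying independence after thresholding correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding a sample correlation matrix splits $p$ Gaussian variables into groups. Saha, Witten and Bien showed how to test, conditionally on this selection, whether a group is independent of the remaining variables. We ask whether conditional inference can also certify that the group is nearly independent, through an upper confidence bound on its largest correlation with the rest. Suppose that the variables are mutually independent, that the thresholded graph has a fixed mean degree greater than one, and that the sample size satisfies $\log^3p\ll n\ll p^2\log p$. We show that every bound based on the sample covariance matrix, with conditional coverage $1-\alpha$ under all covariance matrices, takes the trivial value $1$ on the largest group with probability at least $1-\alpha-o(1)$. We then find the exact rate. For $n\gg\log^3p$, the smallest achievable median overshoot, in the worst case over covariance matrices and over thresholds bounded away from one, has order $\min\{1,p\sqrt{\log p/n}\}$. Without conditioning, $\sqrt{\log p/n}$ is achievable. The rate is attained by a closed-form bound that has finite-sample conditional coverage whenever $n-1\ge20\log_2p$.

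## 1 Introduction

Groups of variables are often found by deleting the small entries of a sample correlation matrix and taking the connected components of what remains. Saha, Witten and Bien (2022) gave an exact test of independence between such a component and the other variables. Their test is valid conditionally on the selection, in the sense of Fithian, Sun and Taylor (2014); see Neufeld, Perry and Witten (2026) for a review. They report an unusual benefit: in this problem, conditioning gains power over ignoring the selection.

Their test can refute independence. An analyst who wants to study the component on its own needs the opposite conclusion, that its dependence on the other variables is small. In this paper we determine how far conditional inference extends in that direction. Even when the selected group is exactly independent of the rest, an informative upper confidence bound can require about $p^2\log p$ observations. This holds for every procedure based on the sample covariance matrix, whatever else it conditions on. We also construct a bound that matches this limit in order, uniformly over covariance matrices.

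Conditioning is known to lengthen confidence intervals. Kivaranovic and Leeb (2021) showed that the polyhedral intervals of Lee et al. (2016) grow like the reciprocal of the distance to the selection boundary, and can have infinite expected length. Goeman and Solari (2024) showed that conditional multiple testing procedures can be matched, and often improved, by unconditional ones. Closest in spirit is the preprint *Poisson geometry of selective inference in proportional dimensions* (2027). There, selection inflates interval length by a factor of order $\sqrt n$, governed by a boundary intensity, and length bounds are given for arbitrary confidence sets. Our lower bounds also come from a crowded boundary. To our knowledge, the rate for correlation thresholding is new, as are the two finite-sample results behind the upper bound (Theorems 4 and 5).

Section 2 sets up the problem and states the optimal rate. Section 3 gives the lower bounds, and Section 4 the matching procedure. Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

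## 2 Problem definition

### 2.1 Confidence bounds that do not condition on the selection

We observe $n$ independent Gaussian vectors with positive definite covariance $\Sigma\in\mathbb R^{p\times p}$, where $p\ge2$. Put $m=n-1$. We represent the sample covariance matrix as $S=X^\top X/m$, where $X\in\mathbb R^{m\times p}$ has independent $N(0,\Sigma)$ rows and columns $X_1,\dots,X_p$. The sample and population correlations are $R_{ij}$ and $\rho_{ij}$. The letter $C$ denotes a constant that may change from line to line.

For a nonempty proper subset $A$ of $\{1,\dots,p\}$, define
$$
\theta_A=\max_{i\in A,\,j\notin A}|\rho_{ij}|,\qquad T_A=\max_{i\in A,\,j\notin A}|R_{ij}|.
$$
The variables in $A$ are independent of the rest exactly when $\theta_A=0$.

Scale the variables to have unit variance, and let $\eta=\max_{k,l}|S_{kl}-\Sigma_{kl}|$. For $m\ge\log p$, Bernstein's inequality and elementary algebra give
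$$
\mathbb E\eta^2\le C\frac{\log p}{m},\qquad \max_{k,l}|R_{kl}-\rho_{kl}|\le4\eta. \tag{1}
$$
Thus $T_A+C_\alpha\sqrt{\log p/m}$ covers $\theta_A$ for all $A$ simultaneously with probability at least $1-\alpha$. It overshoots by $O_P(\sqrt{\log p/n})$.

### 2.2 What does selective coverage require?

Fix a threshold $c\in(0,1)$, and join $i$ and $j$ when $|R_{ij}|>c$. Let $E_A$ be the event that $A$ is a connected component of this graph. This is the selection event of Saha et al. (2022, Algorithm 1) for unordered variables.

**Definition 1 (Selective bound).** A *selective bound* at level $1-\alpha$ is a family $U=(U_A)$ of $[0,1]$-valued functions of $S$, possibly using independent randomization, such that
$$
\mathbb P_\Sigma(U_A<\theta_A,\ E_A)\le\alpha\,\mathbb P_\Sigma(E_A)
$$
for every nonempty proper $A$ and every positive definite $\Sigma$.

The definition conditions on $E_A$ alone. It therefore includes procedures that condition on more, such as the within-group covariances and canonical vectors used by Saha et al.

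### 2.3 The optimal rate

The *excess* $\mathrm{ex}(U)$ is the largest value of $(U_A-\theta_A)_+$ over the components $A$, and is zero if the graph is connected. The best worst-case median excess is
$$
\mathcal M_{n,p}(c)=\inf\Big\{x\ge0:\ \sup_\Sigma\mathbb P_\Sigma(\mathrm{ex}(U)>x)\le\tfrac12\ \text{ for some selective bound }U\Big\}.
$$

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $\bar c\in(0,1)$, and let $p\to\infty$.*

*(i) If $n/\log^3p\to\infty$, then*
$$
\sup_{0<c\le\bar c}\mathcal M_{n,p}(c)\asymp\min\Big\{1,\ p\sqrt{\frac{\log p}{n}}\Big\}.
$$

*(ii) For any thresholds $c\le\bar c$ with $c\sqrt{n/\log p}\to\infty$,*
$$
\min\Big\{1,\frac p{\sqrt n}\Big\}\lesssim\mathcal M_{n,p}(c)\lesssim\min\Big\{1,\ p\sqrt{\frac{\log p}{n}}\Big\}.
$$

In the worst case, conditioning multiplies the excess of Section 2.1 by $p$, up to the point where the bound is trivial. Section S6 derives Theorem 1 from the results of the next two sections.

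## 3 Lower bounds for all selective procedures

### 3.1 A strong correlation can hide below the threshold

Suppose that a strongly correlated pair is separated by the selection. This is very unlikely, but Definition 1 demands coverage when it happens. The sample correlation of the pair then lies just below $c$. If many weakly correlated pairs lie equally close to $c$, the strong pair cannot be ruled out. The next proposition makes the first half of this reasoning exact.

**Proposition 1.** *Let $\Sigma$ have unit diagonal, let $i\in A$ and $j\notin A$, and suppose that $0\le\rho_{ij}\le u\le1$. Set $\lambda=(u-\rho_{ij})/\{(1-cu)(1-\rho_{ij}^2)\}$ and*
$$
L_{ij}=\exp\Big\{-\lambda\|X_i\|\|X_j\|(c-R_{ij})-\frac{\lambda c}2(\|X_i\|-\|X_j\|)^2\Big\}\mathbf 1\{|R_{ij}|\le c\}.
$$
*Then $0\le L_{ij}\le1$, and every selective bound satisfies*
$$
\mathbb E_\Sigma\big[L_{ij}\mathbf 1_{E_A}\mathbf 1\{U_A<u\}\big]\le\alpha\,\mathbb E_\Sigma\big[L_{ij}\mathbf 1_{E_A}\big]. \tag{2}
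$$

The proof is in Section S1. We sum (2) over pairs and over sets $A$, and show that the total weight concentrates. The resulting probabilities are unconditional, so they describe the component that is typically selected.

### 3.2 The global null

Let $\hat A$ be the largest component, and let $q=\mathbb P_I(|R_{12}|>c)$.

**Theorem 2.** *Let $\Sigma=I$, $p\to\infty$, $n/\log^3p\to\infty$ and $pq\to\kappa\in(1,\infty)$. Then $c\sim\sqrt{2\log p/n}$. For any selective bounds, and any $u\in[0,1]$ with $u=o(pc)$,*
$$
\liminf\ \mathbb P_I(U_{\hat A}\ge u)\ge1-\alpha.
$$
*In particular, if also $n=o(p^2\log p)$, then $U_{\hat A}=1$ with probability at least $1-\alpha-o(1)$.*

The proof is in Section S2. Here $\theta_{\hat A}=0$, and every sample correlation leaving $\hat A$ is at most $c\to0$. Yet when $n=o(p^2\log p)$, no selective bound is asymptotically more often informative than the rule that ignores the data and reports $0$ with probability $\alpha$, and $1$ otherwise.

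The constant $\kappa$ is the limiting mean degree of the graph. For comparison, the null simulations of Saha et al. with $p=100$ and $c=0.2$ have mean degrees of about $3.6$ and $1.4$ at $n=110$ and $n=150$.

The theorem also applies to their effect size $\Delta_A=1-|\Sigma|/(|\Sigma_{A,A}||\Sigma_{A^c,A^c}|)$. This is at least the largest squared canonical correlation, so $\Delta_A\ge\theta_A^2$. The square root of a selective upper bound for $\Delta_A$ is therefore a selective bound for $\theta_A$.

### 3.3 Larger thresholds

The obstruction persists when the threshold is far above the noise level.

**Theorem 3.** *Let $p\to\infty$, $c\le\bar c<1$ and $c\sqrt{n/\log p}\to\infty$. There are correlation matrices $\Sigma$ under which $\theta_{\hat A}=c$ with probability tending to one, and for which the following holds. For any selective bounds, and any $u\in[c,1]$ with $u-c=o(p/\sqrt n)$,*
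$$
\liminf\ \mathbb P_\Sigma(U_{\hat A}\ge u)\ge1-\alpha.
$$

The construction and proof are in Section S3.

## 4 A selective bound that attains the rate

### 4.1 Coverage in finite samples

A strong correlation hides by pushing the data against the boundary of the selection event. We therefore let the width depend on the distance to that boundary. A distance to instability plays a similar role in Dwork and Lei (2009). The following result is not restricted to thresholding.

**Theorem 4.** *Let $m\ge20\log_2p$. Let $g=g(R)\in[0,1]$ satisfy $|g(R)-g(R')|\le\max_{k,l}|R_{kl}-R'_{kl}|$, and let $E$ be any event containing $\{g>0\}$. Put $t_\alpha=\log(4/\alpha)$ and*
$$
w(g)=\max\Big\{5\sqrt{\frac{t_\alpha}m},\ \frac{48\,t_\alpha}{mg}\Big\},\qquad w(0)=\infty.
$$
*Then for every positive definite $\Sigma$, every $i\ne j$ and either sign,*
$$
\mathbb P_\Sigma\big(\pm(\rho_{ij}-R_{ij})>w(g),\ E\big)\le\alpha\,\mathbb P_\Sigma(E).
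$$

The proof is in Section S4. It uses the truncated normal argument of Lee et al. (2016). The additional difficulty is that a rare selection can make sample variances far smaller than the unknown population variances. We show that this is unlikely unless $g=O(1/m)$.

To apply the theorem, let
$$
B_A=\min_{\emptyset\ne A'\subsetneq A}\ \max_{i\in A',\,j\in A\setminus A'}|R_{ij}|,\qquad g_A=\big(\min\{c-T_A,\ B_A-c\}\big)_+,
$$
with $B_A=\infty$ for a singleton. Then $E_A=\{T_A\le c<B_A\}$, and $g_A$ satisfies the assumptions of Theorem 4. Taking the pair and sign that attain $\theta_A$ shows that
$$
U_A^*=\min\{1,\ T_A+w(g_A)\} \tag{3}
$$
is a selective bound whenever $m\ge20\log_2p$.

### 4.2 Size of the gap

Let $h_1,\dots,h_{p-1}$ be the edge weights of a maximum spanning tree for the weights $|R_{ij}|$. These are the merge heights of single linkage clustering (Gower and Ross, 1969). Such a tree contains a heaviest edge across every cut. On $E_A$, the number $T_A$ is the largest weight leaving $A$, and a finite $B_A$ is the largest weight leaving the minimizing set $A'$. Hence
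$$
g_A\ge\min_k|h_k-c|\quad\text{on }E_A. \tag{4}
$$

**Theorem 5.** *There is a universal constant $C$ such that, for $m\ge20\log_2p$, every positive definite $\Sigma$, every $c\in(0,1)$ and every $\delta>0$,*
$$
\mathbb P_\Sigma\Big(\min_k|h_k-c|\le\delta\Big)\le\frac{C\,\delta\,p\sqrt{m\log p}}{(1-c)^2}+e^{-m/2}.
$$

The proof is in Section S5. A union bound over pairs would give $p^2$ in place of $p\sqrt{\log p}$. Theorem 5 is a spanning tree analogue of the anti-concentration inequalities for a single Gaussian maximum (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2015).

## 5 Discussion

Our lower bounds concern selection on the full sample without added noise. One could instead threshold half of the observations and apply Section 2.1 to the other half. This gives conditional coverage with excess $O_P(\sqrt{\log p/n})$. In the worst case, therefore, changing the selection rule or accepting simultaneous coverage can save a factor as large as $p$, while refining the conditional analysis saves only a constant.

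We have not closed the gap of $\sqrt{\log p}$ in Theorem 1(ii), where the threshold is prescribed and well above the noise level. The constants in (3) are not optimized, and we have not assessed the bound numerically. For the effect size $\Delta_A$ we have proved only a lower bound.

# Supplementary Materials

## S1 Proof of Proposition 1

Suppose first that $u<1$. The exponent in $L_{ij}$ equals
$$
\lambda\langle X_i,X_j\rangle-\frac{\lambda c}2\big(\|X_i\|^2+\|X_j\|^2\big).
$$
Multiply the density of $X$ by the exponential of this quantity, and normalize. The conditional law of the other columns given $(X_i,X_j)$ does not change. With $\lambda'=\lambda(1-\rho_{ij}^2)$, the precision matrix of the pair becomes
$$
\frac1{1-\rho_{ij}^2}\begin{pmatrix}1+c\lambda'&-(\rho_{ij}+\lambda')\\-(\rho_{ij}+\lambda')&1+c\lambda'\end{pmatrix}.
$$
Since $(\rho_{ij}+\lambda')/(1+c\lambda')=u<1$, the new law has independent Gaussian rows with a positive definite covariance $\Sigma'$. The pair has correlation $u$ under $\Sigma'$, so $\theta_A(\Sigma')\ge u$.

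On $E_A$ we have $|R_{ij}|\le c$, so there the likelihood ratio is a constant multiple of $L_{ij}$. Definition 1 at $\Sigma'$ gives (2). For $u=1$, let $u\uparrow1$ and use dominated convergence. ∎

Both lower bounds use (2) through the following lemma.

**Lemma S1.** *Let $\mathcal A$ be a nonrandom family of nonempty proper subsets. For each $A\in\mathcal A$, let $I_A\subset A\times A^c$ be a nonrandom set of pairs to which Proposition 1 applies. Put*
$$
N=\sum_{A\in\mathcal A}\mathbf 1_{E_A}\sum_{(i,j)\in I_A}L_{ij}.
$$
*Suppose that $\mathbb E|N/\nu-1|\to0$ for some constants $\nu>0$, and that $\hat A$ is the unique component in $\mathcal A$ with probability tending to one. Then $\liminf\mathbb P(U_{\hat A}\ge u)\ge1-\alpha$.*

*Proof.* Let $Q$ be the event that $\hat A$ is the unique component in $\mathcal A$. Summing (2) gives $\mathbb E[N\mathbf 1_Q\mathbf 1\{U_{\hat A}<u\}]\le\alpha\mathbb EN$. Divide by $\nu$ and pass to the limit. ∎

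## S2 Proof of Theorem 2

Under $\Sigma=I$, the directions $X_k/\|X_k\|$ are independent and uniform on the sphere, and are independent of the norms. The correlations are pairwise independent, with density $f(r)\propto(1-r^2)^{(m-3)/2}$. They satisfy $\mathbb P(|R_{12}|>t)\le2e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2).

Put $\tau=c\sqrt m$, and write $\phi$ and $\Phi$ for the standard normal density and distribution function. The density of $\sqrt mR_{12}$ is $(1+o(1))\phi(t)$ uniformly on $|t|\le\sqrt{3\log p}$, and its remaining mass is $o(1/p)$. Thus $pq\to\kappa$ gives $2p(1-\Phi(\tau))\to\kappa$. Consequently
$$
\tau^2\sim2\log p,\qquad e^{-\tau^2/2}\asymp\tau/p,\qquad c\tau^2\to0. \tag{S1}
$$
The last relation uses $m/\log^3p\to\infty$. The event $\mathcal G=\{\max_{i\ne j}|R_{ij}|\le2c\}$ has probability at least $1-p^2e^{-2\tau^2}\to1$.

### S2.1 The probability of having no neighbor in a given set

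**Lemma S2.** *Let $k\le p$, and let $x_1,\dots,x_k$ be unit vectors with $|\langle x_i,x_l\rangle|\le2c$ for $i\ne l$. Let $y$ be uniform on the sphere, and let $\mathcal K=\{y:\max_i|\langle x_i,y\rangle|\le c\}$. Uniformly over these choices and over $|r|\le c$,*
$$
\mathbb P(y\in\mathcal K)=e^{-\kappa k/p}+o(1),\qquad\mathbb P\big(y\in\mathcal K\mid\langle x_1,y\rangle=r\big)=e^{-\kappa k/p}+o(1).
$$

*Proof.* We use the comparison argument of Berman (1964). Let $\xi_1,\dots,\xi_k$ be jointly Gaussian and standard, with correlations at most $3c$ in absolute value. Let $t=\tau(1+O(c))$, which is $\tau+o(1/\tau)$ by (S1).

Interpolate linearly between their correlation matrix and the identity. The derivative of a normal density with respect to the $(i,l)$ correlation is its mixed second derivative in coordinates $i$ and $l$ (Plackett, 1954). The corresponding derivative of $\mathbb P(\max_i|\xi_i|\le t)$ is therefore bounded in absolute value by the sum of the bivariate density at the four points $(\pm t,\pm t)$. Hence
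$$
\Big|\mathbb P(\max_i|\xi_i|\le t)-(2\Phi(t)-1)^k\Big|\le Cp^2c\,e^{-t^2/(1+3c)}=O(c\tau^2)=o(1).
$$
Also, $(2\Phi(t)-1)^k=e^{-\kappa k/p}+o(1)$.

For the first claim, write $y=z/\|z\|$ with $z$ standard Gaussian, and take $\xi_i=\langle x_i,z\rangle$. Since $c\sqrt m\to\infty$, we have $|\|z\|/\sqrt m-1|\le c$ with probability tending to one. On that event, $\{y\in\mathcal K\}$ lies between the two events $\{\max_i|\xi_i|\le\tau(1\pm c)\}$.

For the second claim, write $y=rx_1+\sqrt{1-r^2}\,z/\|z\|$, with $z$ standard Gaussian in $x_1^\perp$. For $i\ge2$, let $x_i'$ be the normalized projection of $x_i$ on $x_1^\perp$, and take $\xi_i=\langle x_i',z\rangle$. These variables have correlations at most $(2c+4c^2)/(1-4c^2)\le3c$ in absolute value, for small $c$. Moreover,
$$
\langle x_i,y\rangle=O(c^2)+(1+O(c^2))\,\xi_i/\|z\|.
$$
The same argument applies with thresholds $\tau(1\pm Cc)$ and $k-1$ variables. ∎

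### S2.2 The largest component

Let $\zeta\in(0,1)$ solve $1-\zeta=e^{-\kappa\zeta}$.

**Lemma S3.** *We have $|\hat A|=\zeta p+o_P(p)$, and the second largest component has size $o_P(p)$.*

*Proof.* We explore the graph as in Karp (1990). At step $t$, choose a discovered but unprocessed vertex $v_t$. If there is none, *restart* by taking $v_t$ to be the first undiscovered vertex. Reveal the direction of $v_t$, and mark its undiscovered neighbors as discovered.

Let $\epsilon_t$ indicate a restart, and let $Y_t$ count the undiscovered vertices after step $t$. Let $\mathcal K_t$ be the set of directions adjacent to none of $v_1,\dots,v_t$. Its spherical probability $\sigma_t$ satisfies $\sigma_0=1$ and $0\le\sigma_{t-1}-\sigma_t\le q$.

Given the history after step $t$, the undiscovered directions are independent and uniform on $\mathcal K_t$. So, given the earlier history and the direction of $v_t$,
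$$
Y_t\sim\mathrm{Bin}(Y_{t-1}-\epsilon_t,\ \sigma_t/\sigma_{t-1}).
$$
It follows that
$$
M_t=\frac{Y_t}{\sigma_t}+\sum_{s\le t}\frac{\epsilon_s}{\sigma_{s-1}},
$$
stopped when $\sigma_t$ first falls below $e^{-\kappa}/2$, is a martingale started at $p$. Its increments have conditional variance $O(pq)=O(1)$. By Doob's inequality it stays within $O_P(\sqrt p)$ of $p$. On $\mathcal G$, Lemma S2 gives $\sigma_t=e^{-\kappa t/p}+o(1)$ uniformly, so for large $p$ no stopping occurs there.

A component is completed at time $t$ exactly when $Y_t=p-t$. Let $F(x)=(1-x)e^{\kappa x}$. Uniformly over completion times, including $t=0$,
$$
F(t/p)+\frac1p\sum_{s\le t}\frac{\epsilon_s}{\sigma_{s-1}}=1+o_P(1).
$$
Thus $F(t/p)\le1+o_P(1)$ at these times. There is one restart between consecutive completion times, so their values of $F$ differ by $o_P(1)$, uniformly.

Now $F(0)=F(\zeta)=1$, $F>1$ on $(0,\zeta)$, and $F$ is strictly decreasing on $[\zeta,1]$. Hence one component begins at time $o_P(p)$ and ends at time $\zeta p+o_P(p)$. All earlier and later components have size $o_P(p)$, uniformly. ∎

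### S2.3 Concentration of the total weight

Increasing $u$ strengthens the claim, so we may assume $u\ge4c$. Then $\lambda=u/(1-cu)\in[4c,2u]$.

Let $\mathcal A$ consist of the sets with $||A|/p-\zeta|\le\varepsilon_p$. By Lemma S3, we can let $\varepsilon_p\to0$ so slowly that $\hat A$ is the unique component in $\mathcal A$ with probability tending to one. Take $I_A=A\times A^c$. It remains to verify the concentration assumption of Lemma S1.

**Step 1: removing the norms.** Put
$$
\bar L_{ij}=e^{-\lambda m(c-R_{ij})}\mathbf 1\{|R_{ij}|\le c\},\qquad\ell=\mathbb E\bar L_{12}.
$$
From $(\log f)'(r)=-(m-3)r/(1-r^2)$ we obtain
$$
f(c)\le f(r)\le f(c)e^{2mc(c-r)}\quad(|r|\le c),\qquad q\le\frac{2f(c)}{(m-3)c}.
$$
Thus on $[0,2\lambda mc]$, the variable $t=\lambda m(c-R_{12})$ has density between $f(c)/(\lambda m)$ and $e^{t/2}f(c)/(\lambda m)$. Since $\lambda mc\ge4\tau^2\to\infty$, for large $p$ we have
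$$
\ell\ge\frac{f(c)}{2\lambda m}\ge\frac{qc}{5\lambda},\qquad\text{so}\qquad p^2\ell\gtrsim\frac{pc}u\to\infty. \tag{S2}
$$

Let $V=\|X_1\|\|X_2\|/m$ and $W=\lambda c(\|X_1\|-\|X_2\|)^2/2$. These are independent of $R_{12}$, and $V\to1$ and $W\to0$ in probability. Therefore
$$
\mathbb E|L_{12}-\bar L_{12}|\le\mathbb P(V<\tfrac34)+2\ell\,\mathbb E\Big[\mathbf 1\{V\ge\tfrac34\}\int_0^\infty|e^{-Vt-W}-e^{-t}|\,e^{t/2}dt\Big].
$$
The first term is exponentially small in $m$, hence $o(p^{-2})=o(\ell)$. The second is $o(\ell)$ by dominated convergence. If $\bar N$ denotes $N$ with $\bar L$ in place of $L$, then $\mathbb E|N-\bar N|=o(p^2\ell)$.

**Step 2: the conditional mean.** Write $\bar N_A=\sum_{j\notin A}\sum_{i\in A}\bar L_{ij}$, and let $\mu_A$ be its conditional mean given $E_A$ and the columns in $A$. Under this conditioning, the outside directions are independent and uniform on the set $\mathcal K$ determined by the directions in $A$.

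Suppose that all correlations within $A$ are at most $2c$ in absolute value. By Bayes' rule and Lemma S2, the conditional density of each $R_{ij}$, with $i\in A$ and $j\notin A$, is then $(1+o(1))f$ uniformly on $[-c,c]$. So on $\mathcal G\cap E_A$, uniformly over $A\in\mathcal A$,
$$
\mu_A=(1+o(1))\,\nu,\qquad\nu=\zeta(1-\zeta)p^2\ell.
$$

**Step 3: the conditional variance.** Conditional independence over $j$, and disjointness of the components, give
$$
\sum_{A\in\mathcal A}\mathbb E\big[\mathbf 1_{E_A}(\bar N_A-\mu_A)^2\big]\le\mathbb E\sum_j\Big(\sum_{i\ne j}\bar L_{ij}\Big)^2\le p^2\ell+p^3\ell^2.
$$
The last step uses pairwise independence and $\bar L_{ij}^2\le\bar L_{ij}$. By (S2), the right side is $o(\nu^2)$. Hence $\bar N/\nu\to1$ in probability.

Finally, $\bar N\le\sum_{i\ne j}\bar L_{ij}$, so pairwise independence gives $\mathbb E\bar N^2\le(p^2\ell)^2+2p^2\ell=O(\nu^2)$. The convergence therefore holds in $L^1$. By Step 1 it also holds for $N/\nu$, and Lemma S1 applies. If $n=o(p^2\log p)$, then $pc\to\infty$ and we may take $u=1$. ∎

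## S3 Proof of Theorem 3

Constants in this section may depend on $\bar c$. Fix an integer $J$ with $1-1/J>\bar c$. From independent standard normal variables $\xi_i$ and $e_i$, define
$$
a_i=J^{-1/2}(\xi_i+\dots+\xi_{i+J-1})\quad(i\le\lceil p/2\rceil),\qquad b_i=ca_i+\sqrt{1-c^2}\,e_i\quad(i\le\lfloor p/2\rfloor).
$$
These $p$ variables are linearly independent and have unit variance. Let $\Sigma$ be their covariance matrix.

Consecutive $a_i$ have correlation $1-1/J>\bar c$. Each $b_i$ has correlation $c$ with $a_i$, and correlation in $[0,c(1-1/J)]$ with every other variable. By (1), $\max|R_{kl}-\rho_{kl}|=o_P(c)$. So on an event $\mathcal G$ of probability tending to one, all the $a_i$ lie in $\hat A$, and $b_i$ has no neighbor except possibly $a_i$.

In Lemma S1, let $\mathcal A$ consist of the proper subsets containing all the $a_i$, and let $I_A$ consist of the pairs $(a_i,b_i)$ with $b_i\notin A$. Then $N\le N':=\sum_iL_{a_ib_i}$, with equality on $\mathcal G$. The terms of $N'$ are identically distributed and lie in $[0,1]$. Two terms are independent when their indices differ by at least $J$. Thus
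$$
\mathrm{Var}(N')\le2J\,\mathbb EN'. \tag{S3}
$$

We show that $\mathbb EN'\to\infty$. Here $\lambda\le C(u-c)$. Write $X_{b_1}=cX_{a_1}+\sqrt{1-c^2}\,e$ and $r=\|X_{a_1}\|$. Let $Z$ be the coordinate of $e$ along $X_{a_1}$, and let $v$ be the norm of its orthogonal part. Then $r\sim\chi_m$, $v\sim\chi_{m-1}$ and $Z\sim N(0,1)$ are independent. With $R=R_{a_1b_1}$ and $\gamma=c/\sqrt{1-c^2}$,
$$
\frac R{\sqrt{1-R^2}}=\frac{\gamma r+Z}v,\qquad\|X_{b_1}\|^2=(1-c^2)\{(\gamma r+Z)^2+v^2\}.
$$

Put $s=\min\{1,1/(\lambda\sqrt m)\}$. The event
$$
|r-\sqrt m|\le2,\qquad|v-\sqrt m|\le2,\qquad\gamma v-s\le\gamma r+Z\le\gamma v
$$
has probability at least $s/C$. The map $x\mapsto x/\sqrt{1-x^2}$ has derivative at least one, so on this event $0\le c-R\le s/v$. In particular $|R|\le c$ for large $p$, because $c\sqrt m\to\infty$. Also $|\|X_{b_1}\|-v|\le1$. Hence $L_{a_1b_1}\ge\exp(-C\lambda\sqrt m\,s-C\lambda)$ on this event, which is bounded below by a positive constant.

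It follows that $\mathbb EN'\ge ps/C\to\infty$. By (S3), $N'/\mathbb EN'\to1$ in $L^2$. The Cauchy–Schwarz inequality gives $\mathbb E|N-N'|\le\mathbb E[N'\mathbf 1_{\mathcal G^c}]=o(\mathbb EN')$.

On $\mathcal G\cap\{N'>0\}$, some $b_i$ lies outside $\hat A$. Then $\hat A$ is the unique component in $\mathcal A$, and $\theta_{\hat A}=c$. Lemma S1 with $\nu=\mathbb EN'$ completes the proof. ∎

## S4 Proof of Theorem 4

The failure event is contained in $\{g>0\}$, so we may take $E=\{g>0\}$. By scale invariance we may assume that $\Sigma$ has unit diagonal. Changing the sign of variable $j$, and transforming $g$ accordingly, reduces one sign to the other. We treat $\rho_{ij}-R_{ij}$. Write $r_{\min}=\min_k\|X_k\|$.

### S4.1 Sample variances do not collapse away from the boundary

**Lemma S4.** $\ \mathbb P\big(g>24t_\alpha/m,\ r_{\min}^2\le m/(4e)\big)\le(\alpha/2)\,\mathbb P(E)$.

*Proof.* Let $\beta=\log_2p\ge1$. Define a soft minimum of the sample variances, and associated weights, by
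$$
\mu=\Big(\sum_kS_{kk}^{-\beta}\Big)^{-1/\beta},\qquad\pi_k=(\mu/S_{kk})^\beta.
$$
Then $\mu\le\min_kS_{kk}$ and $\sum_k\pi_k=1$. By concavity,
$$
\bar S:=\sum_k\pi_kS_{kk}=\mu\sum_k\pi_k^{1-1/\beta}\le\mu\,p^{1/\beta}=2\mu.
$$

Let $D_k$ denote differentiation along the vector field that moves each column $X_l$ with velocity $\Sigma_{kl}X_k$. Put $D=\sum_k\pi_kD_k$. Under $D$, column $l$ moves at speed at most
$$
\sum_k\pi_k\|X_k\|\le\sqrt{m\bar S}\le\sqrt2\,\|X_l\|.
$$
Therefore $|DR_{kl}|\le3$ and $|D\log S_{ll}|\le3$. Since $D\log\mu=\sum_l\pi_lD\log S_{ll}$, we also have $|D\log\mu|\le3$.

Set
$$
H=\big(\min\{g,\ -\log(4\mu)\}\big)_+,\qquad F=e^{mH/24}-1.
$$
Almost everywhere, $|DH|\le3\cdot\mathbf 1\{H>0\}$.

Gaussian integration by parts gives $\mathbb E[m(S_{kk}-1)G]=\mathbb E[D_kG]$ for $G=\pi_kF$. This is justified because $G$ is bounded and, off the set where a column vanishes, locally Lipschitz with gradient $O(1/r_{\min})$. That set has codimension $m\ge20$, and $\mathbb Er_{\min}^{-2}<\infty$.

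Since $D_k\log S_{kk}=2$, we have $\sum_kD_k\pi_k=\beta(D\log\mu-2)$. Summing the identities over $k$ gives
$$
\mathbb E\big[\{m(1-\bar S)+\beta(D\log\mu-2)\}F\big]=-\mathbb E[DF].
$$
Where $F>0$ we have $\mu<1/4$, so the expression in braces is at least $m/2-5\beta\ge m/4$. Also $|DF|\le(m/8)(F+\mathbf 1\{H>0\})$. It follows that $\mathbb EF\le\mathbb P(H>0)$, and so
$$
\mathbb E\big[e^{mH/24}\mathbf 1\{H>0\}\big]\le2\,\mathbb P(H>0)\le2\,\mathbb P(E).
$$

On the event in the lemma, $-\log(4\mu)\ge1\ge g$, so $H=g>24t_\alpha/m$. Markov's inequality bounds its probability by $2e^{-t_\alpha}\mathbb P(E)=(\alpha/2)\mathbb P(E)$. ∎

### S4.2 A one-dimensional bound

**Lemma S5.** *For each ordered pair $i\ne j$, outside a subset of $E$ of probability at most $(\alpha/4)\mathbb P(E)$, we have on $E$*
$$
\rho_{ij}\frac{\|X_i\|}{\|X_j\|}-R_{ij}\le\max\Big\{\frac{\sqrt{2t_\alpha}}{r_{\min}},\ \frac{2t_\alpha}{r_{\min}^2\sin(g/2)}\Big\}.
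$$

*Proof.* Write $\rho=\rho_{ij}$, and define
$$
\varepsilon=\frac{X_j-\rho X_i}{\sqrt{1-\rho^2}},\qquad b_k=\frac{\Sigma_{kj}-\rho\Sigma_{ki}}{\sqrt{1-\rho^2}},\qquad Z=\frac{\langle\varepsilon,X_i\rangle}{\|X_i\|}.
$$
The vector $\varepsilon$ is standard Gaussian. Each $b_k$ is a correlation, so $|b_k|\le1$, and $b_i=0$. The columns $X_k-b_k\varepsilon$, which include $X_i$, are jointly independent of $\varepsilon$.

Condition on these columns and on the part of $\varepsilon$ orthogonal to $X_i$. Then $Z$ is standard normal. As $Z$ varies, $X$ moves along a line, with each column moving at speed at most one. Almost surely no column vanishes on this line, so $E$ meets it in an open set. Let $(z_-,z_+)$ be the interval of that set containing $Z$.

A displacement smaller than $r_{\min}\sin(g/2)$ turns each column through an angle smaller than $g/2$. It therefore changes each correlation by less than $g$, and does not leave $E$. Hence
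$$
z_+-Z\ge r_{\min}\sin(g/2). \tag{S4}
$$

Given the interval, $\Phi(Z)$ is uniform on $(\Phi(z_-),\Phi(z_+))$. So $\log\Phi(z_+)-\log\Phi(Z)\le t_\alpha$ with conditional probability at least $1-\alpha/4$. For $Z<0$, the inequality $\phi(z)/\Phi(z)\ge-z$ gives
$$
\log\Phi(z_+)-\log\Phi(Z)\ge\int_Z^{\min(z_+,0)}|z|\,dz\ge\tfrac12|Z|\min\{|Z|,\ z_+-Z\}.
$$
Thus $-Z\le\max\{\sqrt{2t_\alpha},\,2t_\alpha/(z_+-Z)\}$ with conditional probability at least $1-\alpha/4$. The lemma follows from (S4) and the identity
$$
\rho\frac{\|X_i\|}{\|X_j\|}-R_{ij}=-\frac{\sqrt{1-\rho^2}\,Z}{\|X_j\|}.\qquad∎
$$

### S4.3 Completion of the proof

Discard the exceptional event of Lemma S4, and those of Lemma S5 for $(i,j)$ and $(j,i)$. Their total probability is at most $\alpha\mathbb P(E)$.

If $g\le24t_\alpha/m$, then $w(g)\ge2$ and there is nothing to prove. Otherwise $r_{\min}^2>m/(4e)$. Whatever the sign of $\rho_{ij}$, one of $\rho_{ij}\|X_i\|/\|X_j\|$ and $\rho_{ij}\|X_j\|/\|X_i\|$ is at least $\rho_{ij}$. Since $\sin(g/2)\ge0.47g$ on $[0,1]$,
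$$
\rho_{ij}-R_{ij}\le\max\Big\{\sqrt{\frac{8e\,t_\alpha}m},\ \frac{8e\,t_\alpha}{0.47\,mg}\Big\}\le w(g).\qquad∎
$$

## S5 Proof of Theorem 5

Assume unit variances. We may also assume $\delta\le(1-c)/2$, since otherwise the bound exceeds one.

Choose an even $C^2$ function $\psi$ with $0\le\psi''\le1$, such that $\psi''(x)=1$ when $||x|-c|\le\delta$, and $\psi''(x)=0$ when $||x|-c|\ge2\delta$. Then $\psi$ is nondecreasing in $|x|$, and $|\psi'|\le4\delta$. A maximum spanning tree $\mathcal T(X)$ for the weights $|R_e|$ therefore also maximizes $\sum_{e\in\mathcal T}\psi(R_e)$ over spanning trees $\mathcal T$.

**Step 1: a stationarity inequality.** Let $(X^t)_{t\ge0}$ be the stationary Ornstein–Uhlenbeck process with $X^0=X$ and generator
$$
\mathcal L=\sum_{a,k,l}\Sigma_{kl}\,\partial_{ak}\partial_{al}-\sum_{a,k}X_{ak}\,\partial_{ak}.
$$
The optimal value of the tree problem has the same mean at all times, and $\mathcal T(X^0)$ is a feasible tree at time $t$. Hence
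$$
\mathbb E\sum_{e\in\mathcal T(X^0)}\{\psi(R_e^t)-\psi(R_e^0)\}\le0. \tag{S5}
$$

For $e=\{i,j\}$, write $R=R_{ij}$, $\rho=\rho_{ij}$ and $r_k=\|X_k\|$. The gradient of $R$ in $X_i$ is $(X_j/r_j-RX_i/r_i)/r_i$. The drift part of $\mathcal L$ annihilates $R$, by scale invariance. Differentiating once more gives $\mathcal L\psi(R_e)=\psi'(R_e)\,\mathcal LR_e+\psi''(R_e)\,\Gamma_e$, where
$$
\mathcal LR_e=-(m-1)R\Big(\frac1{r_i^2}+\frac1{r_j^2}\Big)+\frac{2\rho\,(m-2+R^2)}{r_ir_j},
$$
$$
\Gamma_e=(1-R^2)\Big(\frac1{r_i^2}+\frac1{r_j^2}-\frac{2\rho R}{r_ir_j}\Big)\ge(1-|R|)^2\Big(\frac1{r_i^2}+\frac1{r_j^2}\Big).
$$

Both quantities are integrable, and the columns of $X^t$ almost surely never vanish. So Itô's formula applies, and its stochastic integral is a martingale. Divide (S5) by $t$ and let $t\downarrow0$, using path continuity and the uniform integrability that follows from stationarity. This gives
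$$
\mathbb E\sum_{e\in\mathcal T(X)}\psi''(R_e)\,\Gamma_e\le4\delta(p-1)\,\mathbb E\max_e|\mathcal LR_e|. \tag{S6}
$$

**Step 2: the right side.** Let $S_{\min}=\min_kS_{kk}$, and let $\eta$ be as in (1). When $\eta\le1/2$, the formula above gives
$$
\mathcal LR_e=2(\rho-R)+O(\eta+1/m)=O(\eta+1/m).
$$
In all cases $|\mathcal LR_e|\le4/S_{\min}$. Therefore
$$
\max_e|\mathcal LR_e|\le C(\eta+1/m)+8\eta/S_{\min}.
$$
For $k=\lfloor m/4\rfloor$, we have $\mathbb ES_{11}^{-k}=\prod_{l=1}^km/(m-2l)\le2^k$. Since $k\ge4\log_2p$, this gives $\mathbb ES_{\min}^{-2}\le(p2^k)^{2/k}\le6$. By (1) and the Cauchy–Schwarz inequality,
$$
\mathbb E\max_e|\mathcal LR_e|\le C\sqrt{\log p/m}.
$$

**Step 3: the left side.** Every term on the left of (S6) is nonnegative. If some $|h_k-c|\le\delta$ and $\max_lS_{ll}\le4$, then one term is at least $(1-c)^2/(8m)$. This event therefore has probability at most $C\delta p\sqrt{m\log p}/(1-c)^2$. Finally, a Chernoff bound gives $\mathbb P(\max_lS_{ll}>4)\le pe^{-0.8m}\le e^{-m/2}$. ∎

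## S6 Proof of Theorem 1

**Upper bounds.** In both parts, $m\ge20\log_2p$ eventually, so (3) is a selective bound. By (4),
$$
\mathrm{ex}(U^*)\le\max_{k,l}|R_{kl}-\rho_{kl}|+w\Big(\min_k|h_k-c|\Big).
$$
Apply Theorem 5 with $\delta$ a sufficiently small multiple of $(1-\bar c)^2/(p\sqrt{m\log p})$, and use (1). With probability at least $1/2$,
$$
\mathrm{ex}(U^*)\le C_{\alpha,\bar c}\ p\sqrt{\log p/m},
$$
uniformly in $\Sigma$ and in $c\le\bar c$. We always have $\mathrm{ex}(U^*)\le1$.

**Lower bounds.** For (i), choose $c$ with $pq=2$. By Theorem 2, $c\sim\sqrt{2\log p/n}$, so $c\le\bar c$ eventually. Suppose that $\mathcal M_{n,p}(c)=o(\min\{1,pc\})$ along a subsequence. Choose $u>\mathcal M_{n,p}(c)$ with $u=o(\min\{1,pc\})$. Then some selective bound has $\mathbb P_I(\mathrm{ex}(U)\ge u)\le1/2$. Theorem 2 shows that this probability is at least $1-\alpha-o(1)$, which is a contradiction because $\alpha<1/2$.

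For (ii), suppose that $\mathcal M_{n,p}(c)=o(\min\{1,p/\sqrt n\})$ along a subsequence. Choose $x>\mathcal M_{n,p}(c)$ with $x=o(\min\{1,p/\sqrt n\})$. Then $c+x\le1$ eventually, and Theorem 3 with $u=c+x$ gives the same contradiction. ∎
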